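# A Moment-Oriented Bootstrap for Every Statistic of a Centred Linear Smoother in Heteroscedastic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the distribution of an arbitrary measurable function of $p$ centred linear statistics in nonparametric regression. The errors are independent, have $q\ge4$ bounded moments and have a uniformly nondegenerate absolutely continuous component. Otherwise their laws may change arbitrarily between design points. Our bootstrap reproduces unsmoothed estimators of at least $q-1$ error moments, although these need not be the moments of any distribution.

Let the design be equispaced, the regression function Hölder continuous of order $1/2$, the leverages $O(p/n)$ and $p\asymp n^a$. Then the bootstrap is consistent, uniformly in the statistic, if $a<1-2/q$, and no method is if $a>1-2/q$. For $a<1-2/(q-1)$ its Kolmogorov error has the minimax order $\sqrt{p/n}$, which cannot be improved even for i.i.d. normal errors with unknown variance.

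## 1 Introduction

Suppose that we observe
$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le n,\tag{1.1}$$
at nonrandom design points. The errors are independent and centred. For some constants $q\ge4$, $M$ and $c_0>0$ they satisfy:

- **(E1)** $E|\epsilon_i|^q\le M$.
- **(E2)** The law of $\epsilon_i$ dominates $c_0$ times Lebesgue measure on some interval of length $c_0$, which may depend on $i$.

No relation between the laws of different errors is assumed.

An automatic procedure inspects many linear estimators, for instance kernel estimators at many points and bandwidths, and combines them discontinuously. Let the rows of the $p\times n$ matrix $A$ be an orthonormal basis of a space that contains all their weight vectors. Write $a_1,\dots,a_n$ for the columns of $A$, and put
$$Z:=A(Y-EY)=A\epsilon,\qquad \eta:=\max_i|a_i|^2 .$$
Then $\sum a_ia_i^\top=I$, and the largest leverage $\eta$ is at least $p/n$. We want to estimate the law of $T(Z)$ for an **arbitrary measurable** $T:\mathbb R^p\to\mathbb R$.

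For example, let $x_i=(i-\frac12)/n$ and let $N$ divide $n$. Take all Gasser–Müller estimators $\hat m_h(x)$ with a polynomial kernel on $[-1,1]$ for which $x$ and $h$ are multiples of $N/n$. Their weights are polynomials of bounded degree on each of the $n/N$ consecutive blocks of $N$ indices. This gives $p\asymp n/N$ and $\eta\asymp1/N$. Spline and trigonometric series estimators are further examples. Our upper bound needs no block or band structure of $A$.

The wild bootstrap multiplies residuals by centred variables $w_i$ of variance one. It reproduces the $j$-th error moment on average if $Ew^j=1$. Since $Ew^4\ge1+(Ew^3)^2$, this cannot hold for both $j=3$ and $j=4$ (see Davidson & Flachaire, 2008). Sommerfeld (1997), using a proposal of Bunke, draws instead from laws with four prescribed moments. These are obtained by smoothing local estimators, so the error moments have to be smooth in $x$. He obtains first order validity for a kernel estimator at one point with a cross-validated bandwidth. It is natural to ask which statistics a bootstrap can handle at all, and whether the smoothness of the moments is needed.

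There is a large literature on particular statistics.

- Pointwise intervals and finitely many error bars are treated by Härdle & Marron (1991), Neumann (1995) and Calonico, Cattaneo & Farrell (2022).
- Quadratic forms and balls are treated by Härdle & Mammen (1993), Mammen (1993) and Zhilova (2020).
- Maxima are treated by Neumann & Polzehl (1998), Deng & Zhang (2020) and Chernozhukov, Chetverikov & Koike (2023). The last two papers allow $p\gg n$.
- For the whole vector, Bickel & Freedman (1983) assume i.i.d. errors and $p^2/n\to0$. The bounds of Fang & Koike (2024) for general convex sets also lie within this range of $p$.

In the present paper we construct one bootstrap that serves every $T$, for dimensions up to $n^a$ with any $a<1$ if enough moments exist and $m$ is Hölder continuous of order $1/2$ on an equispaced design. Its leading error term is $\sqrt\eta$, the Berry–Esseen order for a single linear statistic, without a logarithmic factor (theorem 3.1). For leverages of order $p/n$, theorem 4.1 shows that this rate and the admissible exponent $a$ are optimal. For piecewise polynomial spaces it also identifies the exact effect of a rougher regression function.

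Smooth error moments do not improve the rate $\sqrt{p/n}$. They matter if the law of $Z$ is to be estimated in total variation, which is impossible under (E1) and (E2) alone once $p\ge\sqrt n$ (theorem 4.2). Thus each statistic can be bootstrapped in a range of dimensions where the joint law cannot be estimated.

The new device is a way to sample with inadmissible moments. A small random fraction of the observations carries all higher moments, on an enlarged scale. The variance that this introduces is subtracted from one Gaussian vector shared by all observations.

The other tools are known. Products of differences estimate moments in Heffernan (1997) and Kline, Saggio & Sølvsten (2020). Lindeberg's method with several matched moments is used by Zhilova (2020) and Deng & Zhang (2020). Splitting off a smooth component under (E2) is standard (see Bally & Caramellino, 2016). That bias reduction allows smooth functionals of a large covariance matrix to be estimated accurately is a theme of Koltchinskii (2021).

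## 2 Local estimation of the error moments

Fix an integer $k\ge3$. Split the indices into groups $g$ with at least $2k$ and fewer than $4k$ elements, and put
$$\delta:=\max_g\max_{i,l\in g}|m(x_i)-m(x_l)|,\qquad r_g:=\max_{i,l\in g}|Y_i-Y_l| .$$
The design enters only through $\delta$. For an equispaced design and $m$ Hölder continuous of order $s\le1$, groups of consecutive indices give $\delta=O(n^{-s})$. With $2k$ or more replicates at each design point we can have $\delta=0$.

For each group and each multi-index $\alpha=(\alpha_i)_{i\in g}$ with $j=|\alpha|\le k$, we estimate $E\epsilon^\alpha=\prod_iE\epsilon_i^{\alpha_i}$ as follows.

- Put $\hat\mu_0:=1$, and $\hat\mu_\alpha:=0$ if some $\alpha_i$ equals 1.
- Otherwise let $i_1,\dots,i_j$ list each index $i$ exactly $\alpha_i$ times. Fix distinct $l_1,\dots,l_j\in g$ outside this list, and put
$$\hat\mu_\alpha:=\prod_{t=1}^j(Y_{i_t}-Y_{l_t}).$$

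We write $\hat\sigma_i^2$ for the estimator of $E\epsilon_i^2$. It may be negative. We always have
$$|\hat\mu_\alpha|\le r_g^{|\alpha|}.\tag{2.1}$$

**Lemma 2.1** *Let $\delta\le1$ and let the errors have moments of order $k$. Then $|E\hat\mu_\alpha-E\epsilon^\alpha|$ is at most $\delta^2$ for $|\alpha|=2$. For $3\le|\alpha|\le k$ it is at most $C\delta\max_iE(1+|\epsilon_i|)^{|\alpha|-1}$, where $C$ depends only on $k$.*

## 3 Convergence of the bootstrap distribution

An *array* is a random family $\omega=(e_i,v_i)_{i\le n}$ of pairs of real numbers whose parts $\omega_g$ for different groups are independent. It generates the vector
$$\sum_ia_ie_i+V_+^{1/2}G,\qquad V:=\sum_iv_ia_ia_i^\top.\tag{3.1}$$
Here $G\sim N(0,I_p)$ is independent of $\omega$, and $V_+$ is the positive part of $V$. Single $v_i$ may be negative. The *formal moments* $\nu_\alpha$ of group $g$ are defined by
$$E\exp\Big(\sum_{i\in g}\big(e_iu_i+\tfrac12v_iu_i^2\big)\Big)=\sum_\alpha\nu_\alpha\frac{u^\alpha}{\alpha!}.$$

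Let $\theta_\alpha$ be the coefficient of $u^\alpha$ in
$$\exp\Big(-\tfrac12\sum_{i\in g}\hat\sigma_i^2u_i^2\Big)\sum_{|\alpha'|\le k}\hat\mu_{\alpha'}\frac{u^{\alpha'}}{\alpha'!}.$$
Then $\theta_0=1$, and $\theta_\alpha=0$ for $|\alpha|=1,2$.

Let $H_\alpha$ be the monic Hermite polynomials. Let $\Pi_g$ be the law on $\mathbb R^g$ whose coordinates independently follow the $(k+1)$-point Gauss quadrature rule for $N(0,1)$. By (2.1) there is a constant $C_k$, depending only on $k$, such that on the finite support of $\Pi_g$
$$\sum_{3\le|\alpha|\le k}|\theta_\alpha|\,r_g^{-|\alpha|}\,|H_\alpha|\le C_k .$$
Such sums are read as zero if $r_g=0$. Put $\Lambda:=\log n$ and $\pi:=C_k\Lambda^{-3}$, and let $n$ be so large that $\Lambda\ge1$ and $\pi\le1$.

Given the data, the bootstrap is defined as follows.

- For each group, independently, draw $J_g\sim\mathrm{Bernoulli}(\pi)$ and an independent vector $\xi_g$ with the $\Pi_g$-density
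$$1+\frac1\pi\sum_{3\le|\alpha|\le k}\theta_\alpha(\Lambda r_g)^{-|\alpha|}H_\alpha .\tag{3.2}$$
- For $i\in g$ put $e_i^*:=J_g\Lambda r_g\xi_{g,i}$ and $v_i^*:=\hat\sigma_i^2-J_g\Lambda^2r_g^2$.
- Let $Z^*$ be the vector (3.1) generated by $\omega^*=(e_i^*,v_i^*)$.

Neither a pilot estimator of $m$ nor a bandwidth for the moments is needed. We write $P_*$ and $E_*$ for probability and expectation given the data.

**Lemma 3.1** *The function (3.2) is a probability density. Given the data, the formal moments of $\omega^*$ equal $\hat\mu_\alpha$ for $|\alpha|\le k$.*

Fix $\gamma\in(0,1]$ and put
$$d_T:=\sup_t\big|P_*(T(Z^*)\le t)-P(T(Z)\le t)\big|,$$
$$t_n:=\eta^{-\gamma}\big(n\eta^{q/2}+\sqrt n\,\eta^{k/2}\big),\qquad b_n:=\sqrt{n\eta}\,\delta^2+\sqrt n\,\eta\,\delta+t_n .$$
The following is our main result.

**Theorem 3.1** *Assume (E1) and (E2). There is a constant $C$, depending only on $q,M,c_0,k,\gamma$, such that for every $A$ with orthonormal rows, every $m$, every measurable $T$ and every $u>0$*
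$$P(d_T>u+Cb_n)\le C\big(\eta u^{-2}+b_n\big),\qquad Ed_T\le C\big(\sqrt\eta+b_n\big).$$

Since $n\eta\ge1$, the second term of $t_n$ is at most the first when $k\ge q-1$.

## 4 Optimal rates

In this section $x_i=(i-\frac12)/n$ and the groups consist of consecutive indices. For $0<s\le1$, let $\mathcal P_s$ be the class of models with $|m(x)-m(y)|\le|x-y|^s$, (E1) and (E2). We take $M$ large enough and $c_0$ small enough, depending only on $q$. Define
$$\mathcal R_n:=\sup_T\ \inf_{\hat F}\ \sup_{\mathcal P_s}E\sup_t\big|\hat F(t)-P(T(Z)\le t)\big| .$$
The estimator $\hat F$ may be tailored to $T$.

Fix a constant $C_0$. We call $A$ *balanced* if $\eta\le C_0p/n$. We say that $A$ *contains blocks* if its row space contains the indicators of $p_0=n/N$ consecutive blocks of $N$ indices, where $p_0\ge p/C_0$. The piecewise polynomial spaces of section 1 have both properties. Below, $c>0$ does not depend on $n$ or $A$, and $n$ is sufficiently large.

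**Theorem 4.1** *(a) If $A$ is balanced, then*
$$\mathcal R_n\ge c\min\Big\{1,\ \sqrt{p/n}+n\Big(\frac p{n\log n}\Big)^{q/2}\Big\}.$$
*The term $\sqrt{p/n}$ already arises for $m=0$ and i.i.d. normal errors with unknown variance.*

*(b) If $A$ contains blocks, then $\mathcal R_n\ge c\min\{1,\ \sqrt p\,n^{-2s}+p\,n^{-1/2-s}\}$.*

Inserting $\eta\asymp p/n$ and $\delta=O(n^{-s})$ in theorem 3.1, with $\gamma$ small, we obtain matching bounds.

**Corollary 4.1** *Let $A$ be balanced, $p\asymp n^a$ and $k\ge q-1$. Suppose that $s\ge1/2$ or that $A$ contains blocks. Put*
$$a^*:=\min\{1-2/q,\ \ 1/2+s,\ \ 4s\}.$$
*If $a<a^*$, then $\sup_T\sup_{\mathcal P_s}Ed_T\to0$. If $a>a^*$, then $\liminf\mathcal R_n>0$. If $a<1-2/(q-1)$, then*
$$\sup_T\sup_{\mathcal P_s}Ed_T\ \asymp\ \mathcal R_n\ \asymp\ \min\big\{1,\ \sqrt{p/n}+\sqrt p\,n^{-2s}+p\,n^{-1/2-s}\big\}.$$
*For $s\ge1/2$ the right-hand side has the order $\sqrt{p/n}$.*

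We do not settle the boundary case $a=1-2/q$.

With four moments, $q\ge8$ and $s\ge1/2$, theorem 3.1 gives consistency for balanced $A$ and $a<3/4$. An elementary calculation shows that the wild bootstrap stops earlier, even if it is given the true errors.

**Proposition 4.1** *Let $A$ contain blocks and let $\eta\to0$. Let the errors, and independently the multipliers $w_i$, be i.i.d. with fixed laws of mean 0, variance 1 and finite fourth moment, and let $E\epsilon_1^3\ne0$. Then for some $T$ the bootstrap $Z^*=\sum a_i\epsilon_iw_i$ has $Ed_T\ge c\min\{1,p^{3/2}/n\}$.*

We now turn to the role of smooth moments. Let $\mathcal P^\beta\subset\mathcal P_{1/2}$ consist of the models in which $E\epsilon_i^j=\mu_j(x_i)$ for $2\le j\le k$, where each $\mu_j$ has Hölder norm of order $\beta>0$ at most $L$. Here $L\ge1$ is a sufficiently large known constant.

Fit the local estimators of $E\epsilon_i^j$ by least squares, using polynomials of degree $\lceil\beta\rceil-1$ on $\lceil n^{1/(2\beta+1)}\rceil$ equal bins. Clip the fits to $[-L,L]$, and for $j=2$ to $[c_0^4/12,L]$, which contains the true variances by (E2). Call the results $\tilde\mu_j$, and put $\tilde\mu_0=1$ and $\tilde\mu_1=0$. The *smoothed bootstrap* is that of section 3 with $\prod_i\tilde\mu_{\alpha_i}(x_i)$ in place of $\hat\mu_\alpha$ and $L$ in place of $r_g$.

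We write $\mathrm{TV}$ for the total variation distance and $P_Z$ for the law of $Z$.

**Theorem 4.2** *(a) For every $A$ and every estimator $\hat P$,*
$$\sup_{\mathcal P_s}E\,\mathrm{TV}(\hat P,P_Z)\ge c\min\{1,p/\sqrt n\}.$$

*(b) If $q\ge2k$, the smoothed bootstrap law $\hat P$ satisfies*
$$\sup_{\mathcal P^\beta}E\,\mathrm{TV}(\hat P,P_Z)\le C\big(\sqrt{n\eta}\;n^{-\beta/(2\beta+1)}+t_n\big).$$

*(c) If $A$ contains blocks and $p_0\ge n^{1/(2\beta+1)}$, then for every estimator the supremum in (b) is at least $c\min\{1,\sqrt p\,n^{-\beta/(2\beta+1)}\}$.*

## 5 Confidence sets after a data-driven bandwidth choice

Let $t^*$ be the smallest $\ell$-quantile of $T(Z^*)$ under $P_*$, where $0<\ell<1$ is the nominal level.

**Corollary 5.1** *Under the assumptions of theorem 3.1,*
$$P(T(Z)\le t^*)\ge\ell-C(\eta^{1/3}+b_n),\qquad P(T(Z)<t^*)\le\ell+C(\eta^{1/3}+b_n).$$

Let $\varphi(AY)$ be any estimator of $m(x_0)$. It may be a kernel estimator whose bandwidth is chosen from a grid by cross-validation on the block means, or by any other measurable rule based on $AY$. For a candidate function $f$ in a given class, let $t^*(f)$ be the bootstrap quantile of $|\varphi(Af+Z^*)-f(x_0)|$, where $Af:=\sum a_if(x_i)$. If the class contains $m$, then
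$$\big\{f(x_0):\ |\varphi(AY)-f(x_0)|\le t^*(f)\big\}$$
covers $m(x_0)$ with probability at least $\ell-C(\eta^{1/3}+b_n)$. This holds uniformly in $\varphi$. The selected bandwidth need not approach any nonrandom sequence.

We make no claim about the length of this set, or about replacing the inversion over $f$ by a plug-in. After arbitrary selection rules a plug-in can fail (Leeb & Pötscher, 2008).

## 6 Proofs

We use the following notation here and in section 7. Let $B\ge1$ and $0<\kappa\le1$, and put $\rho:=B\sqrt{\eta/\kappa}$.

- A value of $\omega$ or $\omega_g$ is *admissible* if all $|e_i|\le B$ and all $|v_i|\le B^2$.
- An admissible $\omega$ is *good* if $V\succeq\frac\kappa2I$.
- An array is *regular* if its values are admissible, $Ev_i\ge\kappa$ and $E|v_i|\le C$ for all $i$.

For measurable $f:\mathbb R^p\to[0,1]$ put $\Psi(\omega):=E_Gf(Ae+V_+^{1/2}G)$. We write $\omega^{g\leftarrow w}$ for $\omega$ with $\omega_g$ replaced by $w$.

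### Proof of lemma 2.1

If some $\alpha_i=1$, both expectations vanish. Otherwise condition on $\epsilon_{i_1},\dots,\epsilon_{i_j}$. The factors of $\hat\mu_\alpha$ are then independent, so
$$E\hat\mu_\alpha=E\prod_{t=1}^j(\epsilon_{i_t}+d_t),\qquad d_t:=m(x_{i_t})-m(x_{l_t}).$$
For $j=2$ this equals $E\epsilon^\alpha+d_1d_2$. For $j\ge3$ expand the product and use $|d_t|\le\delta$ and Hölder's inequality. ∎

### Proof of lemma 3.1

The function (3.2) is nonnegative by the choice of $\pi$. The quadrature is exact up to degree $2k+1$ in each coordinate. Hence the $H_\alpha$ with $|\alpha|\le k$ are orthogonal under $\Pi_g$, with squared norms $\alpha!$. So (3.2) integrates to one.

The case $r_g=0$ is trivial. Otherwise
$$E_*H_\alpha(\xi_g)=\alpha!\,\pi^{-1}\theta_\alpha(\Lambda r_g)^{-|\alpha|},\qquad1\le|\alpha|\le k.$$
Use $\exp(z\cdot\xi-|z|^2/2)=\sum H_\alpha(\xi)z^\alpha/\alpha!$ with $z=\Lambda r_gu$, and average over $J_g$. The generating function of the formal moments is then
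$$\exp\Big(\tfrac12\sum\hat\sigma_i^2u_i^2\Big)\Big(\sum_{|\alpha|\le k}\theta_\alpha u^\alpha+O(|u|^{k+1})\Big).$$
The definition of $\theta_\alpha$ gives the claim. ∎

### Proof of theorem 3.1

The second assertion follows from the first by integration over $0<u<1$. The first is trivial if $b_n$ exceeds a positive constant. We may therefore assume that $n$ is large, that $\delta$ is below a small constant, and that $n^{-1}\le\eta\le n^{-2/q}$. In particular, every power of $\Lambda$ is dominated by every negative power of $\eta$.

*Step 1: truncation.* Put $R:=\eta^{-1/2+\gamma/q}$. Then $R\to\infty$ and $nR^{-q}\le t_n$. The mean $\bar\mu$ of $\epsilon_i1\{|\epsilon_i|\le R\}$ satisfies $|\bar\mu|\le MR^{1-q}$. Independently, with probability $|\bar\mu|/(R+|\bar\mu|)$, replace the truncated variable by $-R\operatorname{sign}\bar\mu$.

The resulting variable is centred, is bounded by $R$, and differs from $\epsilon_i$ with probability at most $2MR^{-q}$. It satisfies (E1) with $2M$. By (E1), the interval $I_i$ in (E2) lies in a fixed bounded set, so the new law dominates $c_0/2$ times Lebesgue measure on $I_i$. The data and $Z$ are changed with probability at most $Ct_n$. From now on we work with these errors.

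Take $B:=C\Lambda R$ with $C$ large, so that $\omega^*$ is admissible. By lemma 2.1,
$$Ev_i^*\ge E\epsilon_i^2-\delta^2-\pi\Lambda^2Er_g^2\ge\kappa_0$$
for a constant $\kappa_0>0$, because $\pi\Lambda^2\to0$. Also $E|v_i^*|\le2Er_g^2\le C$. Thus $\omega^*$ is unconditionally a regular array with $\kappa=\kappa_0$.

We shall use only values $\kappa\ge c\Lambda^{-2}$, for which $\rho\le C\Lambda^2\eta^{\gamma/q}$. We fix the order $K>k$ in lemmas 7.2 and 7.4 so large that
$$\rho^{K+1}+p\,e^{-c\kappa/\rho^2}=O(n^{-3}).\tag{6.1}$$
The conditional formal moments $\hat\nu_\alpha$ of $\omega^*$ vanish for $|\alpha|=1$. For $2\le j=|\alpha|\le K$, distinguishing $J_g=0$ and $J_g=1$ gives
$$|\hat\nu_\alpha|\le C\big(r_g^j+\pi(\Lambda r_g)^j\big)\le Cr_g^2B^{j-2}.\tag{6.2}$$

*Step 2: an array for the true errors.* Let $U_i$ be uniform on the middle half of $I_i$, and let $Q$ be the convolution of its law with $N(0,\Lambda^{-2})$. The density of $Q$ is at most $2/c_0$, and $Q(I_i^c)\le2\exp(-c_0^2\Lambda^2/32)$.

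With $\pi_0:=c_0^2/4$, the law of $\epsilon_i$ dominates $\pi_0Q|_{I_i}$. Let $Q'$ be the normalized difference of these two measures. Then $\pi_0Q+(1-\pi_0)Q'$ differs from the law of $\epsilon_i$ by the signed measure $\pi_0\big(Q|_{I_i^c}-Q(I_i^c)Q'\big)$. The total variation and the first $K$ moments of this signed measure are smaller than every power of $n$.

Define an array $\omega'$ with independent coordinates as follows. With probability $\pi_0$ let $(e_i,v_i)=(U_i,\Lambda^{-2})$. Otherwise let $e_i\sim Q'$ and $v_i=0$. This array is regular with $\kappa=\pi_0\Lambda^{-2}$. Up to errors smaller than every power of $n$, it generates the law $P_Z$, and its formal moments up to order $K$ are $E\epsilon^\alpha$.

*Step 3: the mean of the bootstrap law.* Let $\bar P$ be the unconditional law of $Z^*$. Let $\omega^0$ be the bootstrap array computed from $\epsilon$ in place of $Y$. We apply lemma 7.4 to the unconditional laws, first to $(\omega',\omega^0)$ with $\kappa=\pi_0\Lambda^{-2}$ and then to $(\omega^0,\omega^*)$ with $\kappa=\kappa_0$.

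For all three arrays, the formal moments of order $j\le K$ are $O(\Lambda^j(1+R^{j-q}))$. Since $\eta^{-1}\le n$, we have for every $j\ge1$
$$\Lambda^{2j}\sqrt n\,\eta^{(j-1)/2}R^{j-q}=\Lambda^{2j}\eta^{j\gamma/q}\sqrt{n/\eta}\;R^{-q}\le Ct_n.\tag{6.3}$$
For $j>k$ we also have $\Lambda^{2j}\sqrt n\,\eta^{(j-1)/2}\le Ct_n$. So the orders $j>k$ contribute at most $Ct_n$ to both comparisons.

In the first comparison the orders $j\le k$ are negligible, by lemma 3.1 and lemma 2.1 with $\delta=0$. In the second, the same lemmas bound the differences of the formal moments by $0$ for $j=1$, by $\delta^2$ for $j=2$, and by $C\delta R^{j-3}$ for $3\le j\le k$. Since $R\sqrt\eta\le1$, these orders contribute at most $C(\sqrt{n\eta}\,\delta^2+\sqrt n\,\eta\delta)$. Hence
$$\mathrm{TV}(\bar P,P_Z)\le C(b_n+n^{-2}).\tag{6.4}$$

*Step 4: the variance of a bootstrap expectation.* Let $X:=E_*f(Z^*)=E_*\Psi(\omega^*)$, where $0\le f\le1$. We claim that
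$$\operatorname{Var}X\le C\eta\,EX^{3/2}+Cn^{-2}.\tag{6.5}$$

Replace the data of group $g$ by an independent copy. Denote its range by $r_g'$ and the new value of $X$ by $X_g$. The Efron–Stein inequality (Steele, 1986) and the exchangeability of the two copies give
$$\operatorname{Var}X\le\frac12\sum_gE(X_g-X)^2\le\sum_gE\big[(X_g-X)^21\{r_g\le r_g'\}\big].$$
Let $Q_g$ and $Q_g'$ be the resampling laws of group $g$ for the two copies. Then
$$X_g-X=E_*\int\Psi\big((\omega^*)^{g\leftarrow w}\big)\,(Q_g'-Q_g)(dw),$$
where $\omega^*$ is drawn from the original data.

We use lemma 7.2 with $\kappa=\kappa_0$. Put $W_g:=\sum_{j=2}^KB^{j-2}W_{g,j}(\omega^*)$ if $\omega^*$ is good, and $W_g:=0$ otherwise. On $\{r_g\le r_g'\}$, (6.2) yields
$$|X_g-X|\le C(r_g')^2E_*W_g+C\rho^{K+1}+P_*(\omega^*\text{ is not good}).$$
No term of order one occurs, because the first formal moments vanish. By Minkowski's inequality, (7.2) and Jensen's inequality,
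$$\Big(\sum_g(E_*W_g)^2\Big)^{1/2}\le E_*\Big(\sum_gW_g^2\Big)^{1/2}\le C\sqrt\eta\,E_*\Psi^{3/4}\le C\sqrt\eta\,X^{3/4}.$$
The range $r_g'$ is independent of $E_*W_g$, and $E(r_g')^4\le C$ because $q\ge4$. The remaining terms are covered by lemma 7.3 and (6.1). This proves (6.5).

*Step 5: the supremum over $t$.* Let $\bar F$ be the distribution function of $T$ under $\bar P$. With $U$ uniform on $[0,1]$, define for $0\le y\le1$
$$f_y(z):=P_U\big((1-U)\bar F(T(z)-)+U\bar F(T(z))\le y\big).$$
These functions increase with $y$, and $\int f_y\,d\bar P=y$. Moreover $f_{\bar F(t)}=1\{T\le t\}$ holds $\bar P$-almost everywhere. Restricting to rational $t$, we obtain almost surely
$$\sup_t|P_*(T(Z^*)\le t)-\bar F(t)|\le D:=\sup_y|E_*f_y(Z^*)-y|.$$

Let $l_0$ be the least integer with $2^{-l_0}\le\sqrt\eta$. Let $X$ be the increment of $y\mapsto E_*f_y(Z^*)$ over a dyadic interval of length $2^{-l}$, where $l\le l_0$. Then $EX=2^{-l}$, and
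$$EX^{3/2}\le(EX)^{1/2}(EX^2)^{1/2}\le2^{-l/2}\big(2^{-l}+\sqrt{\operatorname{Var}X}\big).$$
Inserting this in (6.5) gives
$$\operatorname{Var}X\le C\big(\eta2^{-3l/2}+\eta^22^{-l}+n^{-2}\big)\le C\eta2^{-3l/2}.$$
So the largest absolute value of the $2^l$ centred increments at level $l$ has $L^2$ norm at most $C\sqrt\eta\,2^{-l/4}$.

Every point of the finest grid is reached from 0 by at most one increment per level. Between grid points we use monotonicity. Therefore
$$(ED^2)^{1/2}\le2^{-l_0}+C\sqrt\eta\sum_l2^{-l/4}\le C\sqrt\eta .$$
By (6.4), $d_T\le(D+Cn^{-2})+Cb_n$. Chebyshev's inequality for $D+Cn^{-2}$, together with step 1, completes the proof. ∎

### Proof of theorem 4.1

Taking indicators for $T$, it suffices to bound the risk of estimating $P(Z\in S)$ for one Borel set $S$. Suppose that the data laws of two models are within total variation distance $1/2$. Then the sum of the two risks is at least half the difference of the two probabilities. So $\mathcal R_n$ is at least a quarter of the total variation distance between the two laws of $Z$.

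(a) Let $m=0$, and compare i.i.d. errors $N(0,1)$ and $N(0,1+n^{-1/2})$. The Kullback–Leibler divergence of the data laws is at most $1/4$, so their distance is below $1/2$ by Pinsker's inequality. By lemma 7.5(a), the laws of $Z$ are at distance at least $c\sqrt{p/n}$.

Next put $t:=3\sqrt{\log n}$, $h:=2t\sqrt{2n/p}$ and $\lambda:=\min\{1/2,nh^{-q}\}$. Compare $N(0,1)$ errors with errors to which, independently, $+h$ or $-h$ is added with probability $\lambda/(2n)$ each. Both models lie in the class, and their data laws are within distance $\lambda$. Let
$$S:=\{z:\ |a_i^\top z|>t|a_i|\text{ for some }i\}.$$
In the first model $P(Z\in S)\le2n^{-7/2}$.

Since $A$ is balanced, at least $n/(2C_0)$ indices have $|a_i|^2\ge p/(2n)$. In the second model, with probability at least $\lambda/(4C_0)$, exactly one error is shifted and it has such an index $i$. Then $a_i^\top Z/|a_i|$ is normal with variance 1 and absolute mean at least $2t$. Hence $P(Z\in S)\ge\lambda/(8C_0)$. The term $2n^{-7/2}$ is absorbed by the bound $c\sqrt{p/n}$ already proved.

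(b) Put $d:=n^{-s}/2$ and fix $\vartheta\in\{0,1/2\}$. For signs $\zeta_i$, consider the model with $m(x_i)=d\zeta_i$, linearly interpolated, and with errors $\sqrt{1+\vartheta\zeta_i}\,G_i$, where the $G_i$ are standard normal. It belongs to $\mathcal P_s$.

If the signs are independent and uniform, the data have the same law as in the model with $m=0$ and i.i.d. errors
$$\epsilon_i^{(d)}:=d\zeta_i+\sqrt{1+\vartheta\zeta_i}\,G_i .$$
Every estimator has the same expectation in both cases. The target probability, averaged over the signs, is $P(A\epsilon^{(0)}\in S)$ in the first case, and it is $P(A\epsilon^{(d)}\in S)$ in the second. So $2\mathcal R_n$ is at least the total variation distance between the laws of $A\epsilon^{(d)}$ and $A\epsilon^{(0)}$.

The $p_0$ block sums, divided by $\sqrt N$, are i.i.d. functions of these vectors. Their characteristic function at 1 is
$$e^{-1/2}\cosh\Big(\frac{\mathrm id}{\sqrt N}-\frac\vartheta{2N}\Big)^N .$$
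For $\vartheta=0$ this differs from its value at $d=0$ by at least $cd^2$. For $\vartheta=1/2$ it is real at $d=0$. At our $d$ its modulus is bounded below, and its argument has absolute value
$$N\arctan\Big(\tanh\frac1{4N}\,\tan\frac d{\sqrt N}\Big)\asymp\frac d{\sqrt N},$$
which is less than 1. Lemma 7.5(b) now gives the bounds $c\min\{1,\sqrt{p_0}\,d^2\}$ and $c\min\{1,d\sqrt{p_0/N}\}$. Since $\sqrt{p_0/N}=p_0/\sqrt n$, the claim follows. ∎

### Proof of proposition 4.1

The mean of the bootstrap law is the law of $\sum a_i\epsilon_iw_i$. So it suffices to bound the total variation distance between this law and $P_Z$ from below.

We have $N\ge1/\eta\to\infty$. The logarithms of the characteristic functions at 1 of the two normalized block sums differ by
$$-\mathrm i\,\frac{(Ew^3-1)E\epsilon^3}{6\sqrt N}+\frac{(Ew^4-1)E\epsilon^4}{24N}+o(1/N).$$
Either $Ew^3\ne1$ or $Ew^4\ge2$. So the characteristic functions differ by at least $c/N$, and lemma 7.5(b) applies. ∎

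### Proof of theorem 4.2

For (a) and (c) let $m=0$, and let the errors be normal with variances $\sigma_i^2\in[1,2]$ drawn from a prior. Let $\sigma'$ be an independent draw from the posterior, and put
$$D:=\sum_i(\sigma_i^2-\sigma_i'^2)\,a_ia_i^\top .$$
The pairs $(Y,\sigma)$ and $(Y,\sigma')$ have the same law. By the triangle inequality and lemma 7.5(a), every estimator has Bayes risk at least $cE\min\{1,\|D\|_F\}$, where $\|\cdot\|_F$ is the Frobenius norm.

(a) Let the $\sigma_i^2$ be independent and uniform on $\{1,2\}$. The coefficients of $D$ are then i.i.d., symmetric, bounded by 1 and not identically zero. Hence
$$E\|D\|_F^2=c\sum|a_i|^4\ge cp^2/n,\qquad E\|D\|_F^4\le3\Big(\sum|a_i|^4\Big)^2 .$$
The Paley–Zygmund inequality gives the claim.

(c) Choose a multiple $h$ of $1/p_0$ between $n^{-1/(2\beta+1)}$ and twice this number. Let $0\le\psi\le1$ be a nonzero smooth function supported in $(0,1)$. With independent $\zeta_b$ uniform on $\{0,1\}$, put
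$$\sigma^2(x):=1+h^\beta\sum_{0\le b<\lfloor1/h\rfloor}\zeta_b\,\psi(x/h-b).$$
These models lie in $\mathcal P^\beta$. The two data laws belonging to one $\zeta_b$ have Kullback–Leibler divergence $O(nh^{2\beta+1})=O(1)$, so $P(\zeta_b\ne\zeta_b')\ge c$. Thus a fixed positive fraction of the $\zeta_b$ differ from their copies, with probability bounded away from zero.

The normalized block indicators are orthonormal and lie in the row space of $A$. Hence $\|D\|_F^2$ is at least the sum of the squared block means of $\sigma^2-\sigma'^2$. On the event just described, this sum is at least $cp_0h^{2\beta}$, by Jensen's inequality on each bump.

(b) The local estimators have bounded variances, are independent across groups, and have bias $O(n^{-1/2})$ by lemma 2.1. Their covariance matrix therefore has bounded operator norm. The fit is an orthogonal projection of rank $O(n^{1/(2\beta+1)})$, and clipping does not increase the error. Adding variance, bias and Taylor approximation error gives
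$$E\sum_i\big(\tilde\mu_j(x_i)-\mu_j(x_i)\big)^2\le Cn^{1/(2\beta+1)}.\tag{6.6}$$

Let $\omega^0$ now be the array of the smoothed bootstrap computed from the true moments. The truncation in step 1 of the proof of theorem 3.1 changes moments of order $j\le k$ by $O(R^{j-q})$. By (6.3) and the first comparison in step 3, the law generated by $\omega^0$ is within $C(t_n+n^{-2})$ of $P_Z$.

Given the data, $\omega^0$ and the smoothed bootstrap array are regular with a constant $\kappa$. Their first formal moments vanish. Those of orders $2$ to $k$ differ in group $g$ by at most $C\sum_{i\in g}\sum_{j=2}^k|\tilde\mu_j(x_i)-\mu_j(x_i)|$. The higher orders again contribute at most $Ct_n$. Lemma 7.4 and (6.6) complete the proof. ∎

### Proof of corollary 5.1

Let $F$ be the distribution function of $T(Z)$, and put $y:=\eta^{1/3}+Cb_n$. By theorem 3.1, $d_T\le y$ outside an event of probability at most $C(\eta^{1/3}+b_n)$.

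When $d_T\le y$, the inequality $T(Z)>t^*$ implies $F(T(Z)-)\ge\ell-y$. This has probability at most $1-\ell+y$. Likewise $T(Z)<t^*$ implies $F(T(Z))\le\ell+y$, which has probability at most $\ell+y$. ∎

## 7 Some technical lemmas

In lemmas 7.1 to 7.4 we assume $\rho^2\le1/(32k)$. An admissible change of one group then changes $V$ by at most $8kB^2\eta\le\kappa/4$ in operator norm. Constants depend only on $k$, the orders of the derivatives and the bound on $E|v_i|$.

We write $\partial^\alpha$ for derivatives with respect to $(e_i)_{i\in g}$, and put $S_{g,j}:=\sum_{|\alpha|=j}|\partial^\alpha\Psi|$. The first lemma is the reason why the number of groups does not appear in (6.5).

**Lemma 7.1** *If $V\succeq\frac\kappa4I$ and $j\ge1$, then*
$$S_{g,j}\le C(\eta/\kappa)^{j/2},\qquad\Big(\sum_gS_{g,j}^2\Big)^{1/2}\le C\eta^{(j-1)/2}\kappa^{-j/2}\Psi^{3/4}.$$

**Proof.** Let $\mathsf D$ be the tensor of $j$-th derivatives of $z\mapsto Ef(z+V^{1/2}G)$ at $z=Ae$. For a tensor $\mathsf U$ of Frobenius norm 1, differentiation of the normal density gives
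$$\langle\mathsf U,\mathsf D\rangle=E\big[f(Ae+V^{1/2}G)\,h(G)\big],$$
where $h$ is a polynomial of degree $j$ with $Eh^2\le j!\,(4/\kappa)^j$. Gaussian hypercontractivity (Janson, 1997, theorem 5.10) gives $\|h\|_4\le3^{j/2}\|h\|_2$. By Hölder's inequality and $f^{4/3}\le f$,
$$\|\mathsf D\|_F\le C\kappa^{-j/2}\Psi^{3/4}.$$

Each $\partial^\alpha\Psi$ has the form $\mathsf D(a_{i_1},\dots,a_{i_j})$, which gives the first bound. For the second, put $\Gamma_g:=\sum_{i\in g}a_ia_i^\top\preceq4k\eta I$. Then
$$\sum_{i_1,\dots,i_j\in g}\mathsf D(a_{i_1},\dots,a_{i_j})^2=\langle\mathsf D,\Gamma_g^{\otimes j}\mathsf D\rangle\le(4k\eta)^{j-1}\big\langle\mathsf D,(\Gamma_g\otimes I\otimes\dots\otimes I)\mathsf D\big\rangle .$$
Sum over $g$ and use $\sum_g\Gamma_g=I$. ∎

**Lemma 7.2** *Fix $K\ge1$. Let $Q$ and $Q'$ be laws on the admissible values of group $g$. Let $\Delta_{g,j}$ be the largest absolute difference of their formal moments of order $j$. Put $W_{g,j}:=\sum_{l=0}^{K-j}B^lS_{g,j+l}$. Then for good $\omega$*
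$$\Big|\int\Psi(\omega^{g\leftarrow w})\,(Q'-Q)(dw)\Big|\le C\sum_{j=1}^K\Delta_{g,j}W_{g,j}(\omega)+C\rho^{K+1},\tag{7.1}$$
$$\Big(\sum_gW_{g,j}(\omega)^2\Big)^{1/2}\le C\eta^{(j-1)/2}\kappa^{-j/2}\Psi(\omega)^{3/4}.\tag{7.2}$$

**Proof.** Inequality (7.2) follows from lemma 7.1 and $\rho\le1$.

For (7.1) write $w-\omega_g=(\dot e,\dot v)$. For $0\le\tau\le1$, let $\phi(\tau)$ be the value of $\Psi$ when $\omega_g$ is moved by $(\tau\dot e,\tau^2\dot v)$. Along this path $V\succeq\frac\kappa4I$, and the heat equation $\partial\Psi/\partial v_i=\frac12\partial^2\Psi/\partial e_i^2$ holds. Hence $\phi^{(j)}(0)/j!$ is obtained from the homogeneous part of degree $j$ of
$$\exp\Big(\sum_{i\in g}\big(\dot e_iu_i+\tfrac12\dot v_iu_i^2\big)\Big)\tag{7.3}$$
by replacing $u^\alpha$ with $\partial^\alpha\Psi(\omega)$.

Also, $\phi^{(K+1)}(\tau)$ is a bounded number of terms $O(B^{|\alpha|})\,\partial^\alpha\Psi$ with $K+1\le|\alpha|\le2K+2$. By lemma 7.1 it is $O(\rho^{K+1})$.

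The integral of (7.3) with respect to $Q'-Q$ equals
$$\Big(\sum_{|\alpha|\ge1}(\nu'_\alpha-\nu_\alpha)\frac{u^\alpha}{\alpha!}\Big)\exp\Big(-\sum_{i\in g}\big(e_iu_i+\tfrac12v_iu_i^2\big)\Big).$$
The coefficients of degree $l$ in the second factor are $O(B^l)$. Taylor's formula for $\phi(1)$ now gives (7.1). ∎

**Lemma 7.3** *A regular array fails to be good with probability at most $p\,e^{-c\kappa/\rho^2}$.*

**Proof.** Let $V_g:=\sum_{i\in g}v_ia_ia_i^\top$. Then $\|V_g-EV_g\|\le8kB^2\eta$ and
$$V_g^2\preceq4k\eta\sum_{i\in g}v_i^2a_ia_i^\top\preceq4kB^2\eta\sum_{i\in g}|v_i|\,a_ia_i^\top .$$
Therefore $\|\sum_gE(V_g-EV_g)^2\|\le CB^2\eta$. Moreover $EV\succeq\kappa I$.

The matrix Bernstein inequality (Tropp, 2012, theorem 1.4) concerns independent centred symmetric $p\times p$ matrices $X_g$ with $\|X_g\|\le b$ and $\|\sum EX_g^2\|\le v$. It states that
$$P\Big(\lambda_{\max}\Big(\sum X_g\Big)\ge t\Big)\le p\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
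Apply it with $X_g=EV_g-V_g$ and $t=\kappa/2$. ∎

**Lemma 7.4** *Consider two regular arrays whose formal moments of order $j$ in group $g$ differ by at most $\Delta_{g,j}$. The total variation distance between the laws that they generate is at most*
$$C\sum_{j=1}^K\eta^{(j-1)/2}\kappa^{-j/2}\Big(\sum_g\Delta_{g,j}^2\Big)^{1/2}+Cn\big(\rho^{K+1}+p\,e^{-c\kappa/\rho^2}\big).$$

**Proof.** Let $Q_g$ and $Q_g'$ be the laws of group $g$ in the two arrays. The array $\omega_\tau$ with group laws $(1-\tau)Q_g+\tau Q_g'$ is regular for $0\le\tau\le1$, and
$$\frac d{d\tau}E\Psi(\omega_\tau)=E\sum_g\int\Psi(\omega_\tau^{g\leftarrow w})\,(Q_g'-Q_g)(dw).$$
If $\omega_\tau$ is good, use (7.1), the Cauchy–Schwarz inequality and (7.2). Otherwise bound each summand by 1 and use lemma 7.3. Integrate over $\tau$ and take the supremum over $f$. ∎

**Lemma 7.5** *(a) If $I\preceq\Sigma,\Sigma'\preceq2I$, then $\mathrm{TV}(N(0,\Sigma),N(0,\Sigma'))\ge c\min\{1,\|\Sigma-\Sigma'\|_F\}$.*

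*(b) Suppose that the characteristic functions of two laws on $\mathbb R$ differ at 1 by $\Delta$ in modulus. Then their $p_0$-fold products are at total variation distance at least $c\min\{1,\sqrt{p_0}\,\Delta\}$.*

**Proof.** (a) Theorem 1.1 of Devroye, Mehrabian & Reddad (2018) gives the lower bound $\frac1{100}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$.

(b) For each coordinate $z$ toss a coin with success probability $(2+\cos z)/4$, or alternatively $(2+\sin z)/4$. One of the two choices leads to binomial laws with parameters $y<y'$ in $[\frac14,\frac34]$ and $y'-y\ge\Delta/8$.

Put $j:=\lfloor(p_0-1)y\rfloor$. For $y\le t\le\min\{y',y+p_0^{-1/2}\}$, Stirling's formula gives
$$\frac d{dt}P(\mathrm{Bin}(p_0,t)>j)=p_0\,P(\mathrm{Bin}(p_0-1,t)=j)\ge c\sqrt{p_0}.$$
The derivative is nonnegative everywhere. Integration from $y$ to $y'$ proves the claim. ∎

## References

Bally, V. & Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22.

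Bickel, P. J. & Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Calonico, S., Cattaneo, M. D. & Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli* 28.

Chernozhukov, V., Chetverikov, D. & Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33.

Davidson, R. & Flachaire, E. (2008). The wild bootstrap, tamed at last. *J. Econometrics* 146.

Deng, H. & Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48.

Devroye, L., Mehrabian, A. & Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Fang, X. & Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.

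Härdle, W. & Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* 21.

Härdle, W. & Marron, J. S. (1991). Bootstrap simultaneous error bars for nonparametric regression. *Ann. Statist.* 19.

Heffernan, P. M. (1997). Unbiased estimation of central moments by using U-statistics. *J. Roy. Statist. Soc. B* 59.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kline, P., Saggio, R. & Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* 23.

Leeb, H. & Pötscher, B. M. (2008). Can one estimate the unconditional distribution of post-model-selection estimators? *Econometric Theory* 24.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* 21.

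Neumann, M. H. (1995). Automatic bandwidth choice and confidence intervals in nonparametric regression. *Ann. Statist.* 23.

Neumann, M. H. & Polzehl, J. (1998). Simultaneous bootstrap confidence bands in nonparametric regression. *J. Nonparametr. Statist.* 9.

Sommerfeld, V. (1997). Construction of automatic confidence intervals in nonparametric heteroscedastic regression by a moment-oriented bootstrap. Discussion paper, Sonderforschungsbereich 373, Humboldt-Universität zu Berlin.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* 48.
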